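# On the Locality of Coarse Distance Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On unit disk graphs, local covering and packing linear programs can be approximated within a constant factor in constant time if nodes know the distances to their neighbors. We determine how much of this information is needed when messages are unbounded. Suppose that a node can only compare the length of each link with $k$ shorter ranges, each comparison being reliable up to a factor of 2. We show that, for the best choice of ranges, a constant approximation of minimum fractional dominating set takes $\Theta(1+\log^*\cdots\log^* n)$ rounds, where $\log^*$ is applied $k+1$ times. Thus one bit per link reduces the time from $\Theta(\log^* n)$ to $\Theta(\log^*\log^* n)$, and constant time is possible if and only if $k\ge\log^{**}n-O(1)$. If distances are instead known up to an additive error $\delta\le 1$, the complexity is $\Theta(1+\delta\log^* n)$. The upper bounds hold for all local covering and packing programs on unit ball graphs of constant doubling dimension. The lower bounds hold for nodes on a line, and for randomized and quantum algorithms.

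**Keywords:** covering, distance measurements, dominating sets, locality, lower bounds, packing, unit disk graphs, unit interval graphs

## 1. INTRODUCTION

Wireless networks have a geometry, and their nodes can observe some of it. The strength of a received signal, or the lowest power level at which a neighbor still answers, says something about the length of a link. Kuhn, Moscibroda, and Wattenhofer [14] derived two results from the assumption that link lengths are known. The first is a constant-time, constant-factor approximation of covering and packing linear programs (LPs) on unit disk graphs. The second is a network decomposition in $O(\log^* n)$ rounds in doubling metrics.

For the second result, the assumption later turned out to be unnecessary [19]. The first uses exact distances to reconstruct angles and areas. A real radio, however, distinguishes only a few power levels. In this paper, we ask how many rounds of communication each of these levels is worth.

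### 1.1 Model

The $n\ge 2$ nodes are points of a metric space, and two nodes are linked if their distance is at most 1. The resulting graph $G$ is a *unit ball graph*. We assume that every ball can be covered by $2^\rho$ balls of half its radius, for a constant integer $\rho\ge1$. Points in the plane give unit disk graphs, and points on a line give unit interval graphs. Nodes have unique identifiers and know $n$. They communicate in $T\geq 1$ synchronous rounds, with no bound on message size or local computation.

A *ranging scheme* is a sequence $1=r_0>r_1>\dots>r_k>0$, which is known to the nodes and may depend on $n$. Every link has a *reading* in $\{0,\dots,k\}$, known to its endpoints. Let $G_i$ be the graph of the links with reading at least $i$, so that $G_0=G$. For $i\ge1$, the graph $G_i$ contains every pair at distance at most $r_i/2$ and no pair at distance more than $r_i$. Within this tolerance, an adversary chooses the readings. The nodes have no other geometric information. We put

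$$\lambda_i=\min\{n,\ r_i/r_{i+1}\}\quad(0\le i<k),\qquad \lambda_k=n .$$

A covering LP and its dual packing LP have the form

$$\min\{c^{\mathrm T}z : Az\ge b,\ z\ge0\},\qquad \max\{b^{\mathrm T}y : A^{\mathrm T}y\le c,\ y\ge0\},$$

with nonnegative $A,b,c$. We assume that the covering LP is feasible. Each row and each column is owned by a node that knows its coefficients. The LP is *local* if the owners of the row and the column of every nonzero entry are at most $h_0=O(1)$ hops apart. The basic example is fractional dominating set, which asks for node weights of minimum sum such that every closed neighborhood has weight at least 1.

We write $[L]=\{1,\dots,L\}$. By $\exp^{(s)}$ and $\log^{(s)}$ we denote the $s$-fold iterates of $2^x$ and $\log_2x$. Let $\mathrm{tow}(s)=\exp^{(s)}(1)$, and let $\log^*x$ be the least integer $s\ge0$ with $x\le\mathrm{tow}(s)$. Define

$$\ell_0(n)=n,\qquad \ell_{j+1}(n)=\log^*\ell_j(n),$$

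and let $\log^{**}n$ be the least $j$ with $\ell_j(n)\le1$.

### 1.2 Results

Our main result (Theorem 5.2) is that with $k$ well-chosen shorter ranges, a constant approximation of fractional dominating set takes

$$\Theta\big(1+\ell_{k+1}(n)\big)$$

rounds, with constants that do not depend on $k$. Every additional range is therefore worth exactly one application of $\log^*$. In particular, for readings of this form, $\log_2\log^{**}n\pm O(1)$ bits per link are necessary and sufficient for constant time. For distance estimates with additive error $\delta\le 1$, we obtain the tight bound $\Theta(1+\delta\log^*n)$ (Theorem 5.3).

The algorithms achieve some fixed constant ratio. They are deterministic for all local covering and packing LPs, and randomized for minimum dominating set. The lower bounds hold for every constant ratio, already on a line. They use only the fact that the expected output of a node is determined by what the node can see, so they cover shared randomness and quantum algorithms.

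Most of the work goes into a lower bound that is of interest even for $k=0$. Without distances, every $T$-round algorithm for fractional dominating set on unit interval graphs has ratio $\Omega(\log^{(56T)}n)$ (Corollary 4.7). A constant approximation thus needs $\Omega(\log^*n)$ rounds. This is as long as it takes to compute a maximal independent set (MIS), although the fractional problem requires no symmetry breaking.

Section 2 reviews related work. Section 3 gives the algorithm, Section 4 constructs the hard networks, and Section 5 combines the two. Section 6 concludes.

## 2. RELATED WORK

Thinning out a point set at increasing ranges goes back to Gao et al. [8], who approximate dominating sets within an expected constant factor in $O(\log\log n)$ rounds. We take two further ideas from [14]. One is that many rounds on short links can be simulated in few rounds on long links. The other is to solve an LP by a weighted sum of local optima. Without distances, an MIS of a growth-bounded graph was computed successively faster in [13], [10], and [19]. The last of these takes $O(\log^*n)$ rounds, and it is the only result that we use as a black box. We run it with identifiers that are only locally distinct, as in [4].

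The $\Omega(\log^*n)$ bounds of Linial [17] and Naor [18] concern symmetry breaking on rings. Czygrinow, Hańćkowiak, and Wawrzyniak [5] and Lenzen and Wattenhofer [16] proved related bounds for deterministic approximation. The closest to our work is the result of [16] that a deterministic constant approximation of minimum dominating set on unit disk graphs takes $\Omega(\log^*n)$ rounds. The hard graphs there are regular, so uniform weights solve the fractional problem without communication. The known lower bounds for LPs [15] use graphs that are far from growth-bounded. On graph classes with excluded minors, fractional dominating set has a constant-time approximation scheme [2]. We are not aware of a published super-constant lower bound for fractional or randomized dominating set approximation on unit disk graphs.

Quantum distributed algorithms are non-signaling: the distribution of a node's output depends only on its view [9]. Taking expectations therefore removes any quantum advantage for LPs [3]. In the non-signaling model, an MIS of a ring, or of any bounded-degree graph, has constant locality [1, 11]. Fraigniaud, Magniez, and Ziccardi [7] recently proved an $\Omega(\log^*n)$ bound for 3-coloring rooted trees of unbounded degree by quantum algorithms without shared entanglement.

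Lemma 4.2 gains one step of indistinguishability by exponentiating and adding offsets. This general idea is familiar from the stepping-up lemma of Ramsey theory [6] and from Jakobsen's random increasing sequences with indistinguishable subsequences [12]. The additional difficulty here is that a node sees every point in its surroundings, and not just a few numbers.

## 3. FRACTIONAL NETS

In this section, we fix a ranging scheme with $r_{i+1}\le r_i/2$ for all $i<k$. We compute node weights that add up to at least 1 near every node and to $O(1)$ in every unit ball. We start at the shortest range and work upwards. An MIS at range $r_i$ would cost $\log^*n$ rounds on $G_i$. With weights, the cost drops to $\log^*\lambda_i$, because we may sample from the previous weights and give the sample short random identifiers. Sampling sometimes fails, but we only need its expected outcome.

### 3.1 Computing the Weights

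A ball of radius $R\geq r$ can be covered by $(2R/r)^\rho$ balls of radius $r$, and the nodes in a ball of radius $r_i/4$ form a clique of $G_i$. Hence, in every induced subgraph of $G_i$, an $h$-hop neighborhood ($h\ge1$) contains at most $f(h)=(8h)^\rho$ independent nodes.

**Theorem 3.1 (Schneider and Wattenhofer [19]).** *For every polynomial $f$, there is a deterministic $O(\log^*q)$-round MIS algorithm for the $q$-node graphs with identifiers $1,\dots,q$ in which every $h$-hop neighborhood contains at most $f(h)$ independent nodes.*

By adding isolated nodes, we can apply the algorithm whenever the identifiers are distinct elements of $[q]$. Let $t(q)=O(\log^*q)$ be such that the decision of a node is a function of the labeled subgraph induced by its $t(q)$-hop neighborhood. Let $q_i$ be the least integer $q\ge2$ with

$$q\ge2(1+M)^2,\qquad\text{where } M=3\big(8(t(q)+2)\lambda_i\big)^\rho .$$

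Let $t_i$ and $M_i$ be the corresponding values of $t(q)$ and $M$. Then $q_i=\lambda_i^{O(1)}$ and $t_i=O(\log^*\lambda_i)$.

Starting from $x_{k+1}\equiv1$, Algorithm 1 defines $x_k,\dots,x_0$. The nodes do not carry out the random experiment in lines 1–3. They only compute the probability in line 4, so the algorithm is deterministic.

**Algorithm 1** (from $x_{i+1}$ to $x_i$)

1. Put each node $v$ into $S$ independently with probability $p(v)=\min\{1,x_{i+1}(v)\}$.
2. Give each node of $S$ an independent uniform label from $[q_i]$. Call $v\in S$ *safe* if the labels within $t_i+1$ hops of $v$ in $G_i[S]$ are distinct.
3. Let $I$ be the set of safe nodes that the algorithm of Theorem 3.1 selects on their $t_i$-hop neighborhood in $G_i[S]$, with the labels as identifiers.
4. Set $x_i(v)=3\Pr[v\in I]$.

For $i\le k$, let $B_i(u)$ be the set of nodes that are within distance $2r_i$ of $u$ and within two hops of $u$ in $G$. Let $B_{k+1}(u)=\{u\}$.

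**Lemma 3.2.** *For $0\le i\le k$, every set $B_i(u)$ has $x_i$-weight at least 1, and every ball of radius $r_i/4$ has $x_i$-weight at most 3.*

*Proof.* The $(t_i+1)$-hop neighborhood of a safe node $v$ is a legal input for Theorem 3.1, and it contains the $t_i$-hop neighborhoods of $v$ and of its neighbors. This has two consequences. First, $I$ is independent in $G_i$, which gives the second claim. Second, if the labels within $t_i+2$ hops of $v\in S$ are distinct, then $v$ and its neighbors in $G_i[S]$ are safe and one of them is in $I$.

We prove the first claim by downward induction on $i$. The set $B_{i+1}(u)$ has $x_{i+1}$-weight at least 1, so it meets $S$ with probability at least $1-1/e$. Fix an order of this set, and condition on $v$ being its first node in $S$. The other nodes are still sampled independently, with probabilities at most those of line 1.

The sum of $p$ over the ball of radius $(t_i+2)r_i$ around $v$ is at most $M_i$. If $\lambda_i=n$, this is trivial. Otherwise, cover the ball by balls of radius $r_{i+1}/4$ and use the second claim for $i+1$. The expected number of pairs of sampled nodes in this ball with equal labels is thus at most $(1+M_i)^2/(2q_i)\le1/4$. So with conditional probability at least $3/4$, the set $I$ contains $v$ or a $G_i$-neighbor of $v$.

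Since $v$ is within distance $r_i\le1$ of $u$, such a node lies in $B_i(u)$. The weight of $B_i(u)$ is therefore at least $3\cdot(1-1/e)\cdot\frac34>1$. □

**Lemma 3.3.** *The weights $x_0$ can be computed in $O\big(1+\sum_{i=0}^kr_i\log^*\lambda_i\big)$ rounds.*

*Proof.* The value $x_i(v)$ is determined by $G_i$ and $x_{i+1}$ within $t_i+1$ hops of $v$ in $G_i$. Hence $x_0(v)$ depends only on nodes that can be reached from $v$ by a walk of total length at most $\Lambda=\sum_i(t_i+1)r_i$. From such a walk, choose a subsequence with the same endpoints that is a path of $G$ and has as few hops as possible. Nodes two steps apart on this path are at distance more than 1, so the path has at most $2\Lambda+1$ hops. Node $v$ collects its neighborhood of this radius and computes $x_0(v)$. □

### 3.2 Covering and Packing Problems

By Lemma 3.2, the weights $x=x_0$ add up to at least 1 in every 2-hop neighborhood, and to at most $3f(h)$ in every $h$-hop neighborhood. Nothing else about them is needed. The first part of the next proof is Lemma 4.1 of [14] with weights.

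**Lemma 3.4.** *Given $x$, every local covering or packing LP can be approximated within a constant factor in $O(1)$ rounds. With randomization, a dominating set of expected size $O(1)$ times the minimum can be found in $O(1)$ rounds.*

*Proof.* Each node $v$ restricts the LP to the rows owned within two hops of $v$ and to the columns occurring in these rows. It computes optimal primal and dual solutions $z^v,y^v$, which we extend by zeros. Let $z=\sum_vx(v)z^v$ and $y=\sum_vx(v)y^v$. Then $c^{\mathrm T}z=b^{\mathrm T}y$.

Each row is treated by nodes of total weight at least 1, so $z$ is feasible. Each $y^v$ is feasible, and it contributes to a packing constraint only if $v$ is within $h_0+2$ hops of the owner of that column. Hence $y/\Gamma$ is feasible for $\Gamma=3f(h_0+2)$. By weak duality, $z$ and $y/\Gamma$ are $\Gamma$-approximations.

For dominating set, each node $v$ with $x(v)>0$ draws an exponential time of rate $x(v)$. Each node chooses the earliest node within three hops as its leader. Each leader selects an MIS of the nodes that chose it, which has at most $f(3)$ elements. The union of these sets is dominating.

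Let $w$ belong to a minimum dominating set. The leader of $w$ or of a neighbor of $w$ lies within four hops of $w$, and it is at least as early as every node within two hops of $w$. A given node $v$ is this early with probability at most $x(v)$. So these nodes have at most $3f(4)$ distinct leaders in expectation. Summing over $w$ proves the claim. □

Together, the lemmas give the upper bound.

**Theorem 3.5.** *Consider unit ball graphs of constant doubling dimension and a ranging scheme with $r_{i+1}\le r_i/2$. In*

$$O\Big(1+\sum_{i=0}^kr_i\log^*\lambda_i\Big)$$

*rounds, local covering and packing LPs can be approximated deterministically within a constant factor, and minimum dominating set can be approximated within an expected constant factor. The constants do not depend on the scheme.*

## 4. NETWORKS ON A LINE

To explain the lower bound, let us wrap the line around a circle of circumference 1. A *window* is a piece of a network that winds $R$ times around the circle. If $R$ is large compared with $T$, the window determines the outputs in its middle turns. For each window, we divide the circle into $L$ arcs, so that an average arc receives a $1/L$ share of this output.

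Now suppose that two windows can be overlapped in one network so that their $j$-th arcs are *complementary* on the circle. If an average window has such a partner for a constant fraction of all $j$, then for some pair both arcs receive a share of only $O(1/L)$. But these two arcs contain all nodes in the middle of the network, and those nodes have to be dominated. The output of some window must therefore be $\Omega(L)$ times too large.

The difficulty is that this description is circular. Arc $j$ of a window must contain all other arcs of its partner, which must contain arcs of further windows, and so on. The recursion can end only because partners are shifted against each other, so that points drop out at the ends. In Section 4.1, we construct numbers that certify termination. In Section 4.2, we carry out the recursion, and in Section 4.3, we analyze the resulting networks. Throughout, $L\ge4$ is an integer.

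### 4.1 Window Systems

An *$(R,N)$-system* is a finite nonempty directed graph with the following additional structure. We call its vertices *windows* and its edges *joints*. Every joint has a color in $\{2,\dots,L-1\}$, and no window is incident with two joints of the same color. Every window $W$ has an array $a_W:[R]\times[L]\to\{0,\dots,N\}$ that is strictly increasing in lexicographic order. For every joint $W\to W'$ of color $j$, the arrays $a=a_W$ and $b=a_{W'}$ satisfy

$$\begin{aligned}
a(g,j)&>b(g,j-1) &&(1\le g\le R), &&\text{(J1)}\\
b(g,j)&>a(g+1,j-1) &&(1\le g<R), &&\text{(J2)}\\
b(R,j)&>a(R,L). && &&\text{(J3)}
\end{aligned}$$

The first index is the *row*. The *density* of the system is the number of joints divided by the number of windows. For one row, a hypercube suffices.

**Lemma 4.1.** *There is a $(1,2\cdot3^L)$-system of density $(L-2)/2$.*

*Proof.* The windows are the sets $S\subseteq\{2,\dots,L-1\}$. For each color $j\notin S$, there is a joint $S\to S\cup\{j\}$ of color $j$. Put $u_S=3^L+\sum_{s\in S}3^{L-s}$ and $a_S(1,j)=u_S-3^{L-j}$. For a joint of color $j$, we have $a(1,j)-b(1,j-1)=3^{L-j}>0$ and $b(1,j)=u_S>a(1,L)$. □

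The next lemma adds a row at almost no loss of density.

**Lemma 4.2.** *Let $N\ge5$. If there is an $(R,N)$-system of density $\eta$, then there is an $(R+1,\exp^{(3)}(N))$-system of density at least $(1-2\cdot6^{-N})\eta$.*

*Proof.* Let $H=6^N$ and $D=2^{H^2+2H}$. The new windows are the triples $(W,\sigma,\tau)$, where $W$ is an old window and $\sigma,\tau$ are integers with

$$H<\sigma\le H+H^2,\qquad D<\tau\le D+HD .$$

We number the new rows $0,\dots,R$. With $a=a_W$, the new array is

$$\hat a(0,j)=\tau-2^{\,\sigma-6^{a(1,j)}},\qquad \hat a(g,j)=\tau+2^{\,\sigma+6^{a(g,j)}}\quad(g\ge1).$$

It is strictly increasing. All the powers of 2 are integers not exceeding $D$, so its entries lie between 0 and $(H+2)D\le2^{2H^2}\le\exp^{(3)}(N)$.

Consider an old joint $W\to W'$ of color $j$, with arrays $a$ and $b$. Let $\mu=6^{a(1,j)-1}$, which is a positive integer because $j\ge2$. We create a joint of color $j$,

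$$(W,\sigma,\tau)\ \to\ \big(W',\ \sigma+4\mu,\ \tau+2^{\sigma+2\mu}\big),$$

whenever both triples are windows. The map on pairs $(\sigma,\tau)$ is injective, so no new window has two joints of the same color. Since $4\mu\le H$ and $2^{\sigma+2\mu}\le D$, at most a $2/H$ fraction of the pairs is mapped out of range. This gives the density.

It remains to check the inequalities for the new arrays $\hat a$ and $\hat b$. By monotonicity and (J1), both $6^{a(1,j-1)}$ and $6^{b(1,j-1)}$ are at most $\mu$. By (J2), or by (J3) if $R=1$, we have $b(1,j)>a(1,j)$, and hence $6^{b(1,j)}>4\mu$. In row 0, conditions (J1) and (J2) now follow from

$$\begin{aligned}
\hat a(0,j)-\hat b(0,j-1)&\ \ge\ 2^{\sigma+3\mu}-2^{\sigma+2\mu}-2^{\sigma-6\mu}\ >\ 0,\\
\hat b(0,j)-\hat a(1,j-1)&\ \ge\ 2^{\sigma+2\mu}-2^{\sigma}-2^{\sigma+\mu}\ >\ 0 .
\end{aligned}$$

For $g\ge1$, put $\nu=6^{a(g,j)-1}\ge\mu$. The old (J1) gives $6^{b(g,j-1)}\le\nu$, and so

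$$\hat a(g,j)-\hat b(g,j-1)\ \ge\ 2^{\sigma+6\nu}-2^{\sigma+2\nu}-2^{\sigma+5\nu}\ >\ 0 .$$

Finally, (J2) for $g\ge1$ and (J3) are inherited from the old system, because both $\sigma$ and $\tau$ increase along the joint. □

We start with Lemma 4.1, enlarge $N$ to $\exp^{(3)}(L)$, and apply Lemma 4.2 repeatedly. The terms $2\cdot6^{-N}$ add up to less than $1/5$, and $(L-2)/2\ge L/4$. This gives the following.

**Corollary 4.3.** *For every $R\ge1$, there is an $(R,\exp^{(3R)}(L))$-system of density at least $L/5$.*

### 4.2 Filling the Windows

Fix an $(R,N)$-system. A number $j\in[L]$ is *free* at a window if no joint of color $j$ is incident with it. The numbers 1 and $L$ are always free.

A *thread* at $W$ is a sequence $(j_0,\dots,j_s)$ in $[L]$, with $s\ge0$ and with consecutive entries distinct, that has the following property. Starting at $W$, one can traverse joints of colors $j_0,\dots,j_{s-1}$, in either direction, and $j_s$ is free at the window reached. Threads will be the positions on the circle, and those with first entry $j$ will form arc $j$.

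No thread at $W$ is a proper prefix of another, so we can order the threads by their first differing entry. At index 0, we use the usual order. At a later index, where the preceding entry is $j$, we use the order

$$j+1<\dots<L<1<\dots<j-1 .$$

Let $\Theta(W)$ be the resulting linearly ordered set. It may be infinite.

Consider a joint $W\to W'$ of color $j$. We identify $\Theta(W)$ with $\Theta(W')$ by the bijection that deletes the first entry of a thread if it is $j$, and prepends $j$ otherwise. Thus

$$\text{every thread has first entry $j$ in exactly one of $W$ and $W'$.}\tag{1}$$

Let $B^-$ and $B^+$ be the threads whose first entry at $W$ is smaller and larger than $j$, respectively. Define $A^-$ and $A^+$ in the same way at $W'$. The identification preserves the order inside each of these four sets. Writing concatenation of ordered sets as a product, we have

$$\Theta(W)=B^-A^+A^-B^+,\qquad \Theta(W')=A^-B^+B^-A^+ .$$

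So $\Theta(W)=PQ$ and $\Theta(W')=QP$, where $P=B^-A^+$ and $Q=A^-B^+$.

A *site* of $W$ is a pair $(g,\theta)\in\mathbb Z\times\Theta(W)$, and $g$ is its row. Sites are ordered lexicographically. The joint *matches* the site $(g,\theta)$ of $W$ with the site

$$(g-1,\theta)\ \text{ of } W'\ \text{ if }\theta\in P,\qquad\quad (g,\theta)\ \text{ of } W'\ \text{ if }\theta\in Q .$$

This matching is an order-preserving bijection, and it commutes with adding 1 to the row.

We define *occupied* sites by recursion on the length of the thread. A site $(g,\theta)$ of a window is occupied if $g\in[R]$ and one of the following holds:

- $\theta$ has a single entry, or
- $\theta$ starts with the color of a joint at this window, and the site matched with $(g,\theta)$ by that joint is occupied.

In the second case, the matched site has a shorter thread, so the recursion is well defined. Let $X(W)$ be the set of occupied sites of $W$. It contains $(g,(1))$ and $(g,(L))$ for all $g\in[R]$.

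**Lemma 4.4.** *If two sites are matched by a joint and both have their row in $[R]$, then both or neither are occupied. Moreover, $|X(W)|\le RL^{N+1}$ for every window $W$.*

*Proof.* By (1), one of the two threads starts with the color of the joint. The status of its site is, by definition, that of the other site.

For the second claim, let *block* $(g,j)$ of $W$ consist of the occupied sites in row $g$ whose thread starts with $j$. We show, for all windows simultaneously, that a block with array entry $e$ has at most $L^e$ sites. The proof is by induction on $e$.

If $j$ is free, the block has one site. Otherwise, consider the joint $W\to W'$ of color $j$ at the window in question, with arrays $a$ and $b$.

- The sites of block $(g,j)$ of $W$ are matched with sites of $W'$ in the blocks $(g-1,i)$ for $i>j$ and $(g,i)$ for $i<j$. Row 0 has no occupied sites. The remaining blocks have entries at most $b(g,j-1)$, which is less than $a(g,j)$ by (J1).
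- The sites of block $(g,j)$ of $W'$ are matched with sites of $W$ in the blocks $(g,i)$ for $i>j$ and $(g+1,i)$ for $i<j$. Row $R+1$ has no occupied sites. The remaining blocks have entries at most $a(g+1,j-1)$ if $g<R$, and at most $a(R,L)$ if $g=R$. By (J2) and (J3), these are less than $b(g,j)$.

In either case, the block injects into at most $L-1$ blocks with smaller entries. This completes the induction. A window has $RL$ blocks, so the claim follows. □

### 4.3 The Hard Networks

For use in Section 5, we let one turn of the circle have length $1/m$ for an integer $m\ge1$. Given $T$, put

$$R=18Tm,\qquad N=\exp^{(3R)}(L),\qquad Z=\exp^{(56Tm)}(L),$$

and take the system of Corollary 4.3. Let $n\ge Z$.

For each joint $e:W\to W'$, we build a network. Identify matched sites, and let $X_e=X(W)\cup X(W')$. By Lemma 4.4, $|X_e|\le2RL^{N+1}\le2^{2^N}\le Z$. As sites of $W$, the elements of $X_e$ lie in rows $1,\dots,R+1$. Number the threads that occur in $X_e$ consecutively from 0, in the order of $\Theta(W)$. If $\theta$ has number $\varphi(\theta)$, place a node for the site $(g,\theta)\in X_e$ at the point

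$$\frac1m\Big(g+\frac{\varphi(\theta)}Z\Big).$$

To reach exactly $n$ nodes, add *padding* nodes at new points between $(R+1)/m$ and $(R+1+1/Z)/m$. The network lies in an interval of length $(R+1)/m\le19T$, so it can be covered by $19T$ cliques. In particular, it has a dominating set of size at most $19T$.

Two sites $(g,\theta)<(g',\theta')$ of $X_e$ are at a distance $d\ge1/(mZ)$, and

$$\lceil md\rceil=\min\{h\in\mathbb Z:(g',\theta')\le(g+h,\theta)\}.\tag{2}$$

The right side depends only on the order of the sites and on the row shift. It is therefore the same whether we evaluate it in $W$ or in $W'$.

We say that measurements are *$(m,Z)$-coarse* if the information given about a link of length $d\ge1/(mZ)$ is a fixed function of $\lceil md\rceil$. Shorter links may be measured exactly.

Fix a $T$-round algorithm with such measurements, and assign the identifiers $1,\dots,n$ uniformly at random. Call a site of a window *central* if its row $g$ in that window satisfies $3Tm<g\le R-3Tm$.

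**Lemma 4.5.** *The expected output at a central occupied site of a window $U$ is the same in the networks of all joints incident with $U$.*

*Proof.* Let $e$ be such a joint. The view of a node after $T$ rounds involves only nodes within distance $T+1\le2T$. For a central site, these include no padding nodes, and by (2) their rows in $U$ lie in $[R]$. By Lemma 4.4, a site whose row in $U$ lies in $[R]$ belongs to $X_e$ if and only if it belongs to $X(U)$. By (2), the links among these sites and their measurements are determined by $U$. The identifiers form a uniformly random injection into $[n]$. Hence the distribution of the view does not depend on $e$. □

For the lower bound, we say that an algorithm with nonnegative outputs *has ratio $C$* if, on every input, its expected outputs form a fractional dominating set of weight at most $C$ times the size of a minimum dominating set. This includes all algorithms with expected approximation ratio $C$ for the fractional or the integral problem.

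**Theorem 4.6.** *Let $T,m\ge1$ and $L\ge4$ be integers, and let $n\ge Z=\exp^{(56Tm)}(L)$. If a $T$-round algorithm with $(m,Z)$-coarse measurements has ratio $C$ on all $n$-node networks on a line, then $C>L/32$.*

*Proof.* For a window $U$ that has a joint, let $w(U,j)$ be the total expected output at the central occupied sites of $U$ whose thread starts with $j$. This is well defined by Lemma 4.5. The whole output of a network is at most $19TC$ in expectation, so $\sum_jw(U,j)\le19TC$.

Each pair $(U,j)$ belongs to at most one joint, and the density is at least $L/5$. Hence some joint $e:W\to W'$, of color $j$ say, satisfies

$$w(W,j)+w(W',j)\le 95\,TC/L .$$

In the network of $e$, consider the rows $3Tm+2,\dots,R-3Tm$ of $W$. Every node in these rows is central and occupied in both $W$ and $W'$. By (1), its output is counted in $w(W,j)$ or in $w(W',j)$.

There are $12Tm-1$ such rows, so they contain at least $3T$ disjoint groups of $2m+1$ consecutive rows. If $g$ is the middle row of a group, then the group contains the entire closed neighborhood of the node $(g,(1))$. Each group therefore has expected output at least 1. It follows that $3T\le95\,TC/L$, and so $C>L/32$. □

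The proof uses nothing about the algorithm except that the expected output of a node is a function of its view. It thus applies to all non-signaling algorithms, including quantum algorithms with shared entanglement. Taking $m=1$ gives the bound without distances.

**Corollary 4.7.** *Without distance information, every $T$-round algorithm for fractional or integral dominating set on $n$-node unit interval graphs has ratio greater than $\lfloor\log^{(56T)}n\rfloor/32$, provided that $n\ge\exp^{(56T)}(4)$. A constant ratio requires $\Omega(\log^*n)$ rounds.*

## 5. TRADING MEASUREMENTS FOR TIME

The networks of Section 4 can be placed in any sufficiently wide gap between two consecutive ranges. The shorter ranges then detect nothing, and the longer ranges reveal only what (2) already determines. Consequently, each term of the sum in Theorem 3.5 is also a lower bound.

**Lemma 5.1.** *For every $C\ge1$, there is an integer $K$ with the following property. If a $T$-round algorithm for some ranging scheme has ratio $C$ on all $n$-node networks on a line, then $r_i\log^*\lambda_i\le KT$ for $0\le i\le k$.*

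*Proof.* Let $\hat r_i$ be the power of 2 in $(r_i/2,r_i]$. The adversary puts a link into $G_i$ exactly if its length is at most $\hat r_i$. Fix $i$, and let $m=1/\hat r_i$, $L=\lceil32C\rceil$, and $Z=\exp^{(56Tm)}(L)$.

Suppose that $\lambda_i\ge2Z$. Then $n\ge Z$. If $i<k$, we also have $1/(mZ)>r_i/(2Z)\ge r_{i+1}$. Hence a link of length $d\ge1/(mZ)$ has reading at most $i$. For $i'\le i$, the number $m\hat r_{i'}$ is an integer, so the link is in $G_{i'}$ if and only if $\lceil md\rceil\le m\hat r_{i'}$. The measurements are thus $(m,Z)$-coarse, which contradicts Theorem 4.6.

Therefore $\log^*\lambda_i\le\log^*(2Z)\le56Tm+\log^*L+1$. Since $m<2/r_i$, we can take $K=113+\log^*L$. □

It remains to optimize over the ranges.

**Theorem 5.2.** *Let $n\ge4$ and $k\ge0$.*

*(a) There is a ranging scheme with at most $k$ ranges below 1 for which $O(1+\ell_{k+1}(n))$ rounds suffice, on unit ball graphs of constant doubling dimension, to approximate every local covering or packing LP within a constant factor, and minimum dominating set within an expected constant factor.*

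*(b) For every ranging scheme with at most $k$ ranges below 1, every algorithm with a constant ratio for fractional or integral dominating set needs $\Omega(1+\ell_{k+1}(n))$ rounds, even on a line.*

*The constants do not depend on $k$. In particular, constant time is possible if and only if $k\ge\log^{**}n-O(1)$.*

*Proof.* (a) Write $s_j=\ell_j(n)$, and let $\kappa\le k$ be the largest index with $s_\kappa\ge4$. We use the ranges

$$r_i=1/s_{\kappa+1-i}^2\qquad(1\le i\le\kappa).$$

For $1\le j\le\kappa$, we have $s_{j-1}>\mathrm{tow}(s_j-1)\ge2s_j$. Thus Theorem 3.5 applies. For $0\le i\le\kappa$, we have $\lambda_i\le s_{\kappa-i}^2$, and hence $\log^*\lambda_i\le s_{\kappa+1-i}+1$.

For $i\ge1$, the term $r_i\log^*\lambda_i$ is at most $2/s_{\kappa+1-i}$, so these terms add up to at most 1. The term for $i=0$ is at most $s_{\kappa+1}+1$. This equals $\ell_{k+1}(n)+1$ if $\kappa=k$, and it is at most 4 otherwise.

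(b) Put $y_i=\lceil KT/r_i\rceil$. By Lemma 5.1, $\lambda_i\le\mathrm{tow}(y_i)$. Let $p\le k$ be the first index with $\lambda_p=n$. Then $\ell_1(n)\le2y_p$. For $i<p$, we have $\lambda_i=r_i/r_{i+1}$, and so

$$2y_{i+1}\le2y_i\,\mathrm{tow}(y_i)\le\mathrm{tow}(y_i)^2\le\mathrm{tow}(y_i+1)\le\mathrm{tow}(2y_i).$$

That is, $\log^*(2y_{i+1})\le2y_i$. Applying this for $i=p-1,\dots,0$ gives $\ell_{k+1}(n)\le\ell_{p+1}(n)\le2y_0=2KT$. □

The same tools settle the case of a measuring device with a fixed absolute precision.

**Theorem 5.3.** *Let $0<\delta\le1$ be known to the nodes. Suppose that, instead of a reading, the endpoints of each link receive an adversarial estimate of its length with additive error at most $\delta$. Then the approximations of Theorem 5.2(a) can be computed in $O(1+\delta\log^*n)$ rounds. Every constant ratio for fractional or integral dominating set requires $\Omega(1+\delta\log^*n)$ rounds, even on a line.*

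*Proof.* For the upper bound, use $r_0=1$ and the ranges $r_i=2^{-i}$ for all $i\ge1$ with $2^{-i}\ge4\delta$. For $i\geq 1$, put a link into $G_i$ if its estimate is at most $3r_i/4$. These are valid readings. We have $r_k<8\delta$ and $\lambda_i=2$ for $i<k$, so Theorem 3.5 gives the claimed time.

For the lower bound, let $m=\lceil1/\delta\rceil$, and report $\lceil md\rceil/m$ for a link of length $d$. By Theorem 4.6 with $L=\lceil32C\rceil$, ratio $C$ requires $n<\exp^{(56Tm)}(L)$. Hence $\log^*n\le112\,T/\delta+\log^*L$. □

**Remark 1.** The bounds of Theorems 5.2 and 5.3 also hold for approximating maximum independent set within an expected constant factor.

For the upper bound, carry out the experiment of Algorithm 1 for $i=0$. By Lemma 3.2, the expected size of $I$ is at least $1/(3f(2))$ times the maximum.

For the lower bound, repeat Section 4.3 with $R=18LTm$ and $Z=\exp^{(56LTm)}(L)$. Every network is now covered by $19LT$ cliques, each with output at most 1. So some joint has $w(W,j)+w(W',j)\le95T$. The rows that the proof of Theorem 4.6 does not account for are covered by $8T$ cliques. The expected output in this network is thus at most $103T$, while the nodes $(g,(1))$ with $2m\mid g$ form an independent set of size $9LT$. The ratio exceeds $L/12$, and for constant $L$ the arguments of this section apply with different constants.

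**Remark 2.** Suppose that an algorithm outputs an MIS of a unit interval graph with probability at least $1-1/n$. On a line, an independent set is at most twice as large as a minimum dominating set. Doubling the outputs therefore gives an algorithm with ratio 6. By Corollary 4.7, MIS on unit interval graphs without distances has locality $\Omega(\log^*n)$ even in the non-signaling model. On rings, its locality in that model is constant [1, 11].

## 6. CONCLUSIONS

The constant-time LP approximation of [14] does need distance information, but very little of it. Each comparison with a shorter range applies one more $\log^*$ to the running time, and no placement of the ranges does better. For network decomposition, the ring is already a hardest growth-bounded graph [14]. For fractional dominating set, the ring is trivial, and its role is taken by point sets on a line whose density varies rapidly.

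Some questions remain open. For a fixed scheme with $r_{i+1}\le r_i/2$, we have only placed the complexity between the maximum and the sum of the terms $r_i\log^*\lambda_i$. Our lower bound uses the tolerance of the readings to move each range to a power of 2. It therefore covers exact comparisons with powers of 2, but not exact comparisons with arbitrary real ranges. Finally, we do not know whether the upper bounds can be attained with short messages.
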